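# On tuning the gains of state-dependent jump linear systems: A nowhere differentiable cost under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the long-run quadratic cost of a state-dependent jump linear system depends on its feedback gains. The noise is Gaussian, the switching region is a polyhedron, the mode graph is primitive, and the gains satisfy the usual linear matrix inequalities. Under linear feedback the cost is locally Hölder continuous, and it is twice differentiable if the region is bounded. Along a given segment of gains it has bounded variation if the state dependence is weak enough. In general, however, it can be differentiable at no point of an open set of gains. For a family of systems with three states, six modes, a half-space and suitable weights, we compute the exact pointwise Hölder exponent in one gain at every point of an interval. It depends on how well that gain is approximated by dyadic rationals. For part of this family, nowhere differentiability persists under one-step receding horizon control with probabilistic constraints.

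## 1 Introduction

Random jump linear systems describe plants that switch abruptly among several linear models. If the mode is a Markov chain, one obtains a Markov jump linear system (MJLS), whose quadratic theory is well developed [4]. In a *state-dependent jump linear system* (SDJLS), the transition probabilities also depend on the state.

Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan [3] considered an SDJLS with Gaussian noise that uses one transition matrix inside a polyhedron and another outside it. They obtain feedback gains from linear matrix inequalities (LMIs) and add a bounded offset by receding horizon control (RHC). When feasible, the LMIs leave an open set of gains. It is natural to choose among them by optimizing the long-run cost, or the long-run probability of lying in the polyhedron. In this article, we ask whether these quantities are differentiable in the gains.

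There are reasons to expect so. Under linear feedback, the noise makes every finite-horizon cost infinitely differentiable. For an MJLS the long-run cost is rational in the gains. Gradient methods find the optimal linear quadratic regulator, both for time-invariant systems [5] and for MJLSs [10].

Differentiability of stationary expectations of Markov chains has been studied by Ferré, Hervé and Ledoux [6], Rhee and Glynn [12] and Truquet [13]. In the present model, each derivative of the transition kernel costs one power of the state. Such methods therefore call for a third moment to differentiate a quadratic cost, and the LMIs do not provide one.

Failures of differentiability are known in other settings. They occur for deterministic expanding maps [1]. Wang, Herbert and Gao [14] give Hölder bounds for policy costs under chaotic deterministic dynamics, together with examples that are sharp at particular points and numerical evidence of fractal costs. Fu [7] gives non-differentiable examples for iterated function systems whose stationary laws concentrate on small intervals. Berger [2] shows that value functions of switched linear systems can fail to be differentiable on a dense set of states. In our setting, by contrast, the noise is nondegenerate and the stationary law has a bounded smooth density. To our knowledge, nowhere differentiability has not been established for such a closed loop.

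The main difficulty is that the noise hides small changes of the gain. A change of size $h$ becomes visible only when the state has size $1/h$. Random linear recursions can have power tails [11], so such states can carry a substantial part of the cost. We construct a system that uses each large excursion to read successive binary digits of its own gain.

Our contributions are:

- general regularity bounds, including bounded variation under weak state dependence without a third moment (Propositions 1 and 2);
- for an explicit family of systems, the exact pointwise Hölder exponents of the cost and of the constraint probability in one gain (Proposition 3, the main result);
- for suitable members of this family, nowhere differentiability with or without the RHC offset, infinitely many local minima, and non-differentiability at most gains of a cube when all transition probabilities are made positive.

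Section 2 gives the setup and Section 3 the regularity results. Section 4 presents the construction, and Section 5 adds the RHC. Section 6 contains an example and Section 7 concludes. The longer proofs are in the Appendix.

*Notation:* $\Phi$ is the standard normal distribution function, $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$, and TV is the total variation of a function. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds up to constants. $C^s$ is the usual Hölder space. On a fixed ball we use the standard interpolation inequality $\|g\|_{C^s}\le C\|g\|_\infty^{1-s/m}\|g\|_{C^m}^{s/m}$, $0<s<m$. The *pointwise Hölder exponent* $\operatorname{ex}(F,t_0)$ is the supremum of all $s$ such that $F(t)-P(t)=O(|t-t_0|^s)$ for some polynomial $P$. If it is less than one, $F$ is not differentiable at $t_0$.

## 2 Problem setup

Consider the SDJLS of [3],
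$$x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+w_k,\qquad x_k\in\mathbb R^n,\quad \theta_k\in\{1,\dots,N\}.$$
Let $\mathcal C_1=\{x:Gx\le H\}$, let $\mathcal C_2$ be its complement, and let $\mathcal F_k$ be generated by the states and modes up to time $k$.

**Assumption 1.** Given $\mathcal F_k$, the variables $w_k\sim\mathcal N(0,\mathbb I_n)$ and $\theta_{k+1}$ are independent, and $\Pr\{\theta_{k+1}=j\mid\mathcal F_k\}=\pi_{\theta_kj}(x_k)$. Here $\pi_{ij}=\lambda_{ij}$ on $\mathcal C_1$ and $\pi_{ij}=\mu_{ij}$ on $\mathcal C_2$, for stochastic matrices $\lambda,\mu$.

**Assumption 2.** Both $\mathcal C_1$ and $\mathcal C_2$ have nonempty interior. The matrix $\lambda+\mu$ is primitive, that is, one of its powers has positive entries.

### 2.1 Control policies and long-run performance

The input is $u_k=K_{\theta_k}x_k+\nu_k$. The offset $\nu_k$ is a Borel function of $(x_k,\theta_k)$ with values in a compact set $\mathbb U$. With $\tilde A_i=A_i+B_iK_i$, the LMIs of [3] ask for $P_i\succ0$ such that
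$$\tilde A_i^T\Big(\sum_j\kappa_{ij}P_j\Big)\tilde A_i-P_i\prec0\qquad\text{for all } i \text{ and } \kappa\in\{\lambda,\mu\}.\tag{1}$$
For $p\ge2$, let $\mathcal K_p$ be the set of gains $K=(K_1,\dots,K_N)$ for which there are norms $|\cdot|_i$ and $\varrho<1$ with
$$\sum_j\kappa_{ij}|\tilde A_ix|_j^p\le\varrho\,|x|_i^p\qquad\text{for all }x,\ i\text{ and }\kappa\in\{\lambda,\mu\}.\tag{2}$$
It suffices to check (2) on the unit sphere. It therefore survives small changes of $K$, $\kappa$ and $p$, with a slightly larger $\varrho$. In particular, $\mathcal K_p$ is open, and every gain satisfying (1) lies in $\mathcal K_p$ for some $p>2$.

**Lemma 1.** *Consider a bounded set of gains satisfying (2) with common norms and a common $\varrho$. The closed-loop kernel $\mathcal P_K$ has a unique invariant law $\Pi_K$. There are $C$ and $\vartheta\in(0,1)$, uniform over the set, such that for $|f(x,i)|\le1+\|x\|^p$,*
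$$\mathbb E\|x_k\|^p\le C(1+\|x_0\|^p),\qquad|\mathbb Ef(x_k,\theta_k)-\Pi_K(f)|\le C\vartheta^k(1+\|x_0\|^p).\tag{3}$$

*Proof.* We use Harris' theorem in the form of [8]. Suppose that $\mathcal PV\le\varrho'V+b$ with $\varrho'<1$. Suppose also that on $\{V\le r\}$, for some $r>2b/(1-\varrho')$, the kernel dominates $\epsilon$ times a fixed probability measure. Then there is a unique invariant law $\Pi$, and $|\mathcal P^kf-\Pi f|\le C\vartheta^k(1+V)$ for $|f|\le1+V$. The constants depend only on $\varrho',b,r,\epsilon$.

For $V=|x|_i^p$, the drift inequality follows from (2) and $(a+b)^p\le(1+\epsilon)a^p+C_\epsilon b^p$. This gives the moment bound.

Choose $L$ with $(\lambda+\mu)^L>0$ and a ball in each of $\mathcal C_1,\mathcal C_2$. Some value of $\theta_1$ has probability at least $1/N$, and a path of length $L$ leads from it to mode 1. Each edge of the path has positive probability when the state lies in the appropriate ball. Gaussian densities are bounded below on bounded sets. Hence, from any bounded set, $\mathcal P_K^{L+1}$ dominates a fixed multiple of Lebesgue measure on the unit ball in mode 1. Apply the theorem to $\mathcal P_K^{L+1}$. ∎

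For weights $Q_i\succ0$ and $R_i\succ0$, we can thus define
$$J(K)=\lim_{k\to\infty}\mathbb E\big[x_k^TQ_{\theta_k}x_k+u_k^TR_{\theta_k}u_k\big],\qquad\Xi(K)=\lim_{k\to\infty}\Pr\{x_k\in\mathcal C_1\}.$$
We take $\nu_k=0$ except in Section 5.

*Remark 1.* The expectations before the limit are $C^\infty$ in $K$. Each is a finite sum, over mode paths, of integrals against nondegenerate Gaussian densities whose means and covariances are polynomial in $K$.

## 3 Regularity results

The first proposition trades moments for derivatives, as in [6, 13]. We include a short proof because we need fractional orders.

**Proposition 1.** *Let $p>2$. Locally on $\mathcal K_p$:*

*(i) $\Xi$ is $C^s$ for all $s<p$, and $J$ is $C^s$ for all $s<p-2$;*

*(ii) if $\mathcal C_1$ is bounded, then $J$ is $C^s$ for all $s<p$.*

*Proof.* See Appendix A. ∎

Under (1), therefore, $\Xi$ is always $C^2$, and so is $J$ for a bounded polyhedron. For an unbounded polyhedron, moments give only Hölder continuity of $J$. More is true if the state dependence is weak.

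**Proposition 2.** *Let $\mu$ be primitive. Let $K(t)$, $0\le t\le1$, be a line segment of gains, each satisfying (1) for $\kappa=\mu$. There is $\Delta>0$ such that $t\mapsto J(K(t))$ has bounded variation whenever $\max_{i,j}|\lambda_{ij}-\mu_{ij}|\le\Delta$. In particular, it is then differentiable almost everywhere.*

*Proof.* See Appendix A. ∎

## 4 A system with a multifractal cost

Fix $\alpha>2$ and $\delta>0$, and put $a=2^{-\alpha}$ and $q=2^{-\delta}$. The state is $x=(y,z,v)\in\mathbb R^3$, the input is scalar, and $\mathcal C_1=\{y\le0\}$. The modes are as follows.

| Mode $i$ | $A_ix+B_iu$ | Next mode |
|---|---|---|
| 1 | $(0,0,0)$ | 2 with probability $a$, otherwise 3 |
| 2 | $(2y,0,0)$ | 2 with probability $a$, otherwise 3 |
| 3 | $(u,y,y)$ | 4 |
| 4 | $(y,z/2,v)$ | 5 if $x\in\mathcal C_1$, otherwise 6 |
| 5 | $(-y-z,z,v)$ | 4 with probability $q$, otherwise 1 |
| 6 | $(y-z,z,v)$ | 4 with probability $q$, otherwise 1 |

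We call this system $\Sigma(\alpha,\delta)$. It satisfies Assumption 2, and $\lambda,\mu$ differ only in row 4. Mode 2 produces a power tail. Without noise, and for $z>0$, the loop through modes 4, 5 and 6 applies a tent map to $y/z$, while $v$ retains the size of the excursion.

The input acts only in mode 3. We set the other gains to zero and write $K=K_3=[\,t\ \ t_2\ \ t_3\,]$.

**Assumption 3.** The weights for $\Sigma(\alpha,\delta)$ satisfy $Q_5\succ Q_6$.

**Lemma 2.** *On every bounded set of gains, $\Sigma(\alpha,\delta)$ satisfies (1) with common $P_i$. It also satisfies (2), with common norms and $\varrho$, for each $p\in[2,\alpha)$.*

*Proof.* Let $\|x\|_*^2=y^2+L^2z^2+v^2$ and $|x|_i^p=e_i\|x\|_*^p$. The matrices $A_1,A_2,A_4$ have $*$-norms $0,2,1$, and $A_5,A_6$ have norms at most $1+1/L$.

Take $e_5=e_6=1$ and $e_4=q^{-1/2}$. Choose $e_1$ small and $L$ large so that $(1+1/L)^p(qe_4+(1-q)e_1)<1$. Next choose $e_3>e_4\sup_K\|\tilde A_3\|_*^p$. Finally choose $e_2$ with $2^p(ae_2+(1-a)e_3)<e_2$, which is possible because $2^pa<1$. This proves (2), and $p=2$ gives (1). ∎

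The rate of dyadic approximation of $t\in(0,1)$ is
$$\tau(t)=\limsup_{j\to\infty}\frac{-\log_2\operatorname{dist}(t,2^{-j}\mathbb Z)}{j}\in[1,\infty].$$
It is infinite at dyadic rationals, and it equals 1 almost everywhere by the Borel–Cantelli lemma.

**Proposition 3.** *Consider $\Sigma(\alpha,\delta)$ under Assumption 3. Fix any $t_2,t_3$ and regard $J$ and $\Xi$ as functions of $t$. Then, at every $t_0\in(0,1)$,*
$$\operatorname{ex}(J,t_0)=\alpha-2+\frac{\delta}{\tau(t_0)},\qquad\operatorname{ex}(\Xi,t_0)=\alpha+\frac{\delta}{\tau(t_0)}.\tag{4}$$

*Proof.* See Appendix B. ∎

*Remark 2.* Take $\alpha$ slightly above $p$ and $\delta$ small. Then (4) shows that neither exponent in Proposition 1(i) can be increased, even if one asks for the improvement at just one point of an interval. Exponents governed by dyadic approximation are familiar from Jaffard's analysis of explicit series [9]. Our passage from dyadic points to general points follows that pattern.

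**Corollary 1.** *Let $\alpha+\delta<3$ and let Assumption 3 hold. Then $J$ is differentiable at no gain in $(0,1)\times\mathbb R^2$. If $R_3$ is large enough, then $[\,t\ 0\ 0\,]$ is a local minimizer of $J$ over $\mathbb R^3$ for a dense set of $t\in(0,1)$, and these minima take infinitely many values.*

*Proof.* See Appendix C. ∎

The failure of differentiability does not require zero transition probabilities. Fix any stochastic matrices $\lambda',\mu'$, for instance with all entries $1/6$. Let $J^\omega$ be the cost when $(\lambda,\mu)$ is replaced by $(1-\omega)(\lambda,\mu)+\omega(\lambda',\mu')$.

**Proposition 4.** *Let $\alpha+\delta<3$ and let Assumption 3 hold. For every $\epsilon\in(0,1)$ there is $\omega_0>0$ with the following properties. The LMIs (1) hold for all $(\omega,K)\in[0,\omega_0]\times(0,1)^3$. The pairs in this set for which $J^\omega$ is differentiable at $K$ have Lebesgue measure at most $\epsilon\omega_0$.*

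*Proof.* See Appendix C. ∎

In particular, there are systems with all transition probabilities positive whose cost is non-differentiable on at least 99% of the unit cube of gains.

## 5 The one-step RHC with probabilistic constraints

We now restore the offset. For $\Sigma(\alpha,\delta)$, the controller of [3] solves at each time
$$\begin{aligned}\min_{\nu_k\in\mathbb U,\ \rho_k\ge0}\quad&R_{\theta_k}u_k^2+\mathbb E[x_{k+1}^T\Psi_{\theta_{k+1}}x_{k+1}\mid\mathcal F_k]+\beta\rho_k\\ \text{s.t.}\quad&u_k=K_{\theta_k}x_k+\nu_k,\qquad\Pr\{y_{k+1}\le\rho_k\mid\mathcal F_k\}\ge\xi.\end{aligned}\tag{5}$$
Let $J_{\rm RHC}(K)$ be the resulting long-run cost.

**Proposition 5.** *Let $\alpha<3$ and $\delta<(3-\alpha)^2$, and let Assumption 3 hold. For any $\mathbb U=[-U,U]$, level $\xi\in(0,1)$, penalty $\beta>0$ and diagonal $\Psi_i\succ0$, the function $J_{\rm RHC}$ is differentiable at no gain in $(0,1)\times\mathbb R^2$.*

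*Proof.* See Appendix D. ∎

## 6 Illustrative example

Take $a=1/5$, $q=4/5$, $Q_5=2\mathbb I_3$, and $Q_i=\mathbb I_3$ otherwise. Then $\alpha-2=\delta=\log_2(5/4)\approx0.322$. For all $K\in[0,1]^3$, the LMIs hold with
$$P_i=e_i\operatorname{diag}\{1,400,1\},\qquad(e_1,\dots,e_6)=(1,\ 80000,\ 4500,\ 11,\ 10,\ 10).$$
Indeed, the inequalities in the proof of Lemma 2 become $1.1025\cdot9<10<11$, $404\cdot11<4500$ and $78400<80000$.

By (4), the cost has exponent about $0.322$ at $t=1/2$ and at every other dyadic rational in $(0,1)$. It has exponent about $0.644$ at $t=1/3$ and almost everywhere. The constraint probability is $C^2$ but has no third derivative in $t$ anywhere in $(0,1)$. Since $(3-\alpha)^2\approx0.460>\delta$, Proposition 5 also applies.

## 7 Conclusions

We showed that Gaussian noise and the pre-stabilizing LMIs do not make the long-run cost of an SDJLS differentiable in the gains. A bounded polyhedron gives two derivatives, and weak state dependence gives bounded variation along a segment. With one half-space, the cost can be multifractal and nowhere differentiable, with or without the RHC offset.

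The counterexample is a designed system. We have not determined whether the phenomenon occurs in dimension two, or whether it survives general perturbations of the matrices $A_i$. For positive transition probabilities we obtained non-differentiability on a set of large measure, not at every gain.

## Appendix A. Proofs of Propositions 1 and 2

Work on a closed ball of gains on which Lemma 1 applies, and start from $(x_0,\theta_0)=(0,1)$. Let $|f|\le1+\|x\|^d$ with $d\in\{0,2\}$. For $T,r\ge1$, put
$$\phi_T(K)=\mathbb Ef(x_T,\theta_T),\qquad\phi_{T,r}(K)=\mathbb E\big[f(x_T,\theta_T);\ \max_{k\le T}\|x_k\|\le r\big].$$
The density of a trajectory is $\prod_k\pi_{\theta_k\theta_{k+1}}(x_k)\varphi(x_{k+1}-\tilde A_{\theta_k}x_k)$, where $\varphi$ is the standard Gaussian density. Only the Gaussian factors involve $K$. On the truncation event, an $m$-th derivative equals the density times a sum of at most $T^m$ terms. Each term is bounded by $C_mr^m\prod_k(1+\|w_k\|)^{m_k}$ with $\sum m_k=m$. Hence
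$$\|\phi_{T,r}\|_{C^m}\le C_mT^mr^{m+d}.\tag{6}$$

**Proof of Proposition 1.** By (3), $\mathbb E\max_{k\le T}\|x_k\|^p\le CT$. Therefore
$$|\Pi_K(f)-\phi_{T,r}|\le C\vartheta^T+CTr^{d-p}.$$
Take $r=2^l$ and $T=bl$, where the integer $b$ satisfies $\vartheta^b\le2^{-p}$. By (6) and interpolation, consecutive approximations differ in $C^s$ by at most
$$Cl^{s+1}2^{l(s-p+d+ps/m)}.$$
This is summable if $s<p-d$ and $m$ is large. Thus $K\mapsto\Pi_K(f)$ is $C^s$. Since $J$ is a combination of stationary second moments with polynomial coefficients, (i) follows.

For (ii), condition (2) implies that the MJLS with matrix $\mu$ is mean square stable. So the linear equations
$$M_i=Q_i+K_i^TR_iK_i+\tilde A_i^T\Big(\sum_j\mu_{ij}M_j\Big)\tilde A_i$$
have a unique solution [4], which is rational in $K$. Apply $\Pi_K(\mathcal P_KV-V)=0$ to $V=x^TM_ix$. This gives
$$J=\int\Big[\sum_j\pi_{ij}(x)\operatorname{tr}M_j+\mathbf 1_{\mathcal C_1}(x)\sum_j(\lambda_{ij}-\mu_{ij})x^T\tilde A_i^TM_j\tilde A_ix\Big]d\Pi_K(x,i).$$
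If $\mathcal C_1$ is bounded, the integrand is a combination of fixed bounded functions with coefficients smooth in $K$. The case $d=0$ applies. ∎

**Proof of Proposition 2.** By compactness, we may split the segment into finitely many pieces and treat each separately. We may then assume that (2) holds with common norms, a common $\varrho$ and a common $p>2$, for every nonnegative matrix $\kappa$ near $\mu$. The minorization in Lemma 1 can use only edges of $\mu$, so $\vartheta$ is uniform for $\lambda$ near $\mu$. It suffices to treat an $f$ that is a quadratic form in $x$ for each mode.

Fix a mode path and the noise up to time $T$. Each $x_k$ is then a polynomial in $t$ of degree at most $T$. Since $\mathcal C_1$ is a polyhedron, $[0,1]$ splits into $O(T^2)$ intervals and points on each of which:

- the weight $\prod_k\pi_{\theta_k\theta_{k+1}}(x_k)$ is constant;
- the truncation indicator is constant;
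- $f(x_T,\theta_T)$ is monotone.

Put $\bar\kappa_{ij}=\max(\lambda_{ij},\mu_{ij})$. The contribution of this path and noise to $\phi_T-\phi_{T,r}$ has total variation at most
$$CT^2r^{2-p}\Big(\prod_{k<T}\bar\kappa_{\theta_k\theta_{k+1}}\Big)\sum_{k\le T}\sup_t\|x_k(t)\|^p.$$
Markov's inequality $\|P'\|_\infty\le2T^2\|P\|_\infty$, for polynomials of degree at most $T$ on $[0,1]$, gives $\sup_t\|x_k\|^p\le CT^2\int_0^1\|x_k\|^pdt$.

The matrix $\bar\kappa$ satisfies (2), and its row sums are at most $1+N\Delta$. For fixed $t$, let $a_k$ be the $\bar\kappa$-weighted sum of $\mathbb E|x_k|_{\theta_k}^p$ over paths of length $k$. Then $a_{k+1}\le\varrho'a_k+C(1+N\Delta)^k$ with $\varrho'<1$, so $a_k\le C(1+N\Delta)^k$. Summing over paths, we obtain
$$\mathrm{TV}(\phi_T-\phi_{T,r})\le CT^5(1+N\Delta)^Tr^{2-p}.\tag{7}$$

Let $D=\phi_{T+1,r}-\phi_{T,r}$. For every integer $L\ge1$,
$$\mathrm{TV}(D)\le\sum_{l=1}^L\Big|D\Big(\frac lL\Big)-D\Big(\frac{l-1}L\Big)\Big|+\frac{\|D''\|_\infty}{L}.$$
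In the sum, write $D$ as $\phi_{T+1}-\phi_T=O(\vartheta^T)$ plus two terms controlled by (7). With $L=\lceil r^5\rceil$ and (6), this gives
$$\mathrm{TV}(\phi_{T+1}-\phi_T)\le C\big(r^5\vartheta^T+T^2r^{-1}+T^5(1+N\Delta)^Tr^{2-p}\big).$$
Take $r=\vartheta^{-T/10}$ and choose $\Delta$ with $(1+N\Delta)\vartheta^{(p-2)/10}<1$. The bound is summable in $T$, so the limit $\Pi_{K(t)}(f)$ has bounded variation. ∎

## Appendix B. Proof of Proposition 3

We treat $\Xi$ ($d=0$) and $J$ ($d=2$) together. Put $\gamma=\alpha-d$ and $\sigma^2=1+t_2^2+t_3^2$. In B.1 and B.2, constants are uniform for $t\in[0,1]$ and bounded $\sigma$.

### B.1 Reduction to one cycle

The chain regenerates after each visit to mode 1. The mean cycle length $\ell$ does not depend on $K$.

At the visit to mode 3, denote the first coordinate by $Y$. The other two coordinates are independent standard normal variables, independent of $Y$. With probability $(1-a)a^l$ there have been $l$ doublings, and then $Y\sim\mathcal N(0,(4^{l+1}-1)/3)$. Hence $Y$ is symmetric and $\Pr\{Y>r\}\asymp r^{-\alpha}$ for $r\ge1$. For $m>\gamma$ and $r\geq1$, it follows that
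$$\mathbb E[Y^d;Y\ge r]\asymp r^{-\gamma},\qquad\mathbb E[(1+|Y|)^{d+m};|Y|<r]\le Cr^{m-\gamma}.\tag{8}$$

Run the loop through modes 4, 5 and 6 without stopping:
$$X_0=(tY+\sigma\zeta,\ Y+\zeta_2,\ Y+\zeta_3),\qquad X_i'=A_4X_i+w_i,\qquad X_{i+1}=A_{\iota_i}X_i'+w_i'.$$
All noises are independent and standard normal. We write $y_i,y_i'$ for the first coordinates of $X_i,X_i'$. The mode $\iota_i$ is 5 if $y_i\le0$ and 6 otherwise.

In the actual cycle, round $i\ge0$ takes place with probability $q^i$. For $i\ge1$, the cycle ends in mode 1 at state $X_i$ with probability $q^{i-1}(1-q)$. These events are independent of the loop. The renewal reward formula gives
$$\ell\,\Xi=\text{const}+F_0(t),\qquad\ell J=\text{const}+R_3(t^2\mathbb EY^2+\sigma^2)+F_2(t),\tag{9}$$
where $F_d=\sum_{i\ge0}q^i\mathbb Eg_i$ and
$$g_i=\begin{cases}q^{-1}\mathbf 1\{y_i\le0\}+\mathbf 1\{y_i'\le0\},&d=0,\\ X_i^T\big(Q_4+(q^{-1}-1)Q_1\big)X_i+X_i'^TQ_{\iota_i}X_i',&d=2.\end{cases}$$
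For $i=0$, the factor $q^{-1}$ is replaced by 1. Writing $F=F_d$, we must prove that $\operatorname{ex}(F,t_0)=\gamma+\delta/\tau(t_0)$.

### B.2 Three estimates

*Tracking.* Let bars denote the loop without noise, and let $\mathsf T(t)=2|t|-1$. For $Y>0$,
$$\bar X_i=Y\big(2^{-i}\mathsf T^i(t),\ 2^{-i},\ 1\big).$$
For $Y<0$, the last two coordinates have the same form, while $\bar y_0=tY$ and $\bar y_i=|Y|(t+1-2^{-i})$ for $i\ge1$.

Let $Z_0=\{0\}$, and for $i\ge1$ let $Z_i$ be the set of odd multiples of $2^{-i}$ in $(0,1)$. On $[0,1]$ we have $|\mathsf T^i(t)|=2^i\operatorname{dist}(t,Z_i)$. So, for either sign of $Y$,
$$|\bar y_i|\ge|Y|\operatorname{dist}(t,Z_i).\tag{10}$$

Let $W_i$ be one plus the largest absolute value of the noise coordinates used up to $X_i'$. There are $O(i+1)$ of them, so $\mathbb EW_i^s\le C_s(i+1)$ for all $s>0$. The error in $z$ is $O(W_i)$, because $z$ is halved in each round. Also, $y_{i+1}$ equals $|y_i|-z_i'$ plus two noise terms, and $|\cdot|$ is 1-Lipschitz. Hence
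$$\|X_i-\bar X_i\|+\|X_i'-\bar X_i'\|\le C(i+1)W_i,\qquad\mathbb E[g_i^4\mid Y]^{1/4}\le C(i+1)^3(1+|Y|)^d.\tag{11}$$

*Freezing.* Suppose that the signs of $\bar y_0,\dots,\bar y_i$ are constant for $t$ in an interval $I$. The *frozen loop* uses the modes prescribed by these signs. Given $Y$, it is Gaussian. Its mean is the noise-free trajectory, which is affine in $t\in I$, and its covariance does not depend on $t$.

Suppose that, for each $t\in I$, all $y_l,y_l'$ with $l\le i$ have the prescribed signs with conditional probability at least $1-\epsilon$. The Cauchy–Schwarz inequality then gives
$$\mathbb E[g_i\mid Y]=p_i(t,Y)+O\big((i+1)^3(1+|Y|)^d\sqrt\epsilon\big).\tag{12}$$
Here $p_i$ is a polynomial in $t$ of degree at most $d$, with coefficients $O((i+1)^3(1+|Y|)^d)$.

*Smoothing.* Given $Y$, the parameter $t$ enters the law of the loop only through $y_0\sim\mathcal N(tY,\sigma^2)$, and $\sigma\ge1$. Let $g$ be a function of $Y$ and the loop with no explicit dependence on $t$, whose conditional second moment is locally bounded in $t$. Differentiating the Gaussian density $m$ times produces a Hermite polynomial of norm $\sqrt{m!}$. Thus
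$$\big|\partial_t^m\mathbb E[g\mid Y]\big|\le\sqrt{m!}\,|Y|^m\,\mathbb E[g^2\mid Y]^{1/2}.\tag{13}$$

### B.3 A singularity at every dyadic point

For $m=2M+1$, a point $t_*$ and $h>0$, define
$$L_hF=\sum_{l=0}^M(-1)^l\binom Ml\frac{F(t_*+h\sqrt{l+1})-F(t_*-h\sqrt{l+1})}{\sqrt{l+1}}.$$
This functional uses only points of $I=[t_*-mh,t_*+mh]$. It annihilates polynomials of degree less than $m$. Indeed, even powers of $t-t_*$ cancel, and odd powers give an $M$-th difference of a polynomial in $l$ of degree less than $M$. By Taylor's formula and (13),
$$\big|L_h\mathbb E[g\mid Y]\big|\le C\min(1,|Y|h)^m\sup_{t\in I}\mathbb E[g^2\mid Y]^{1/2}.\tag{14}$$

The functional is chosen to have a fixed sign on Gaussian distribution functions. Rescaling each Gaussian integral and using the binomial theorem gives, for $b>0$,
$$L_h\Phi\big(b(\cdot-t_*)\big)=\chi(bh),\qquad\chi(r)=\sqrt{2/\pi}\int_0^re^{-u^2/2}(1-e^{-u^2/2})^Mdu.\tag{15}$$
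The function $\chi$ is positive and increasing on $(0,\infty)$.

**Lemma 3.** *Let $\eta>0$, and let $m$ be odd with $\eta(m-\gamma)>\delta$. There are $c,k_0>0$ such that, for all $j\ge1$, $t_*\in Z_j$, real $k\ge\max(k_0,(1+\eta)j)$ and $h=2^{-k}$,*
$$|L_hF|\ge c\,q^jj^{-\gamma}h^\gamma.$$

*Proof.* Call a term *negligible* if it is $o(q^jk^{-\gamma}h^\gamma)$ as $k\to\infty$, uniformly in $j$ and $t_*$. Put
$$j'=j+\lceil\sqrt k\rceil,\qquad r=k^32^{j'},\qquad\mathcal G=\{W_{j'}\le k\}.$$
For large $k$ we have $rh\le1$, $mh\le2^{-j'-1}$, $I\subset(0,1)$ and $\Pr(\mathcal G^c)\le e^{-k^2/4}$.

For $i\le j'$ with $i\ne j$, the point $t_*$ and the points of $Z_i$ are distinct multiples of $2^{-j'}$. Hence $\operatorname{dist}(I,Z_i)\ge2^{-j'-1}$. If $|Y|\ge r$, then (10) gives $|\bar y_i|\ge k^3/2$ on $I$, while the tracking error on $\mathcal G$ is $O(k^2)$. Therefore:

(∗) *On $\mathcal G\cap\{|Y|\ge r\}$, for $t\in I$, $i\le j'$ and $i\ne j$, both $y_i$ and $y_i'$ have the sign of $\bar y_i(t_*)$.*

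*Step 1: $|Y|<r$.* By (8), (11) and (14), this event contributes at most $Ch^\gamma(hr)^{m-\gamma}$ to $|L_hF|$. We have
$$q^{-j}(hr)^{m-\gamma}=2^{\delta j-(m-\gamma)(k-j)+O(\sqrt k)},\qquad(m-\gamma)(k-j)-\delta j\ge\frac{\eta(m-\gamma)-\delta}{1+\eta}\,k.$$
So the contribution is negligible, and so is $h^m$. From now on, $|Y|\ge r$.

*Step 2: rounds $i<j$.* By (∗), formula (12) applies with $\epsilon=e^{-k^2/4}$. After weighting by $q^i$, summing and integrating in $Y$, these rounds contribute $O(h^m+e^{-k^2/8})$. This is negligible.

*Step 3: rounds $i\ge j$.* The noise-free trajectory is $|Y|$-Lipschitz in $t$. So on $\mathcal G$, for $i\le j'$, the states $X_i,X_i'$ differ from their noise-free values at $t_*$ by $O(|Y|h+k^2)=O(|Y|2^{-j'})$. Define $\mathcal R$ by
$$\sum_{i\ge j}q^ig_i=b_\pm|Y|^d+q^j|Y|^d\big(c_1\mathbf 1\{y_j\le0\}+c_2\mathbf 1\{y_j'\le0\}\big)+\mathcal R.\tag{16}$$
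Here $b_\pm|Y|^d$ is the noise-free value of $\sum_{i=j}^{j'}q^ig_i$ at $t_*$, computed as though both signs in round $j$ were positive. The number $b_\pm$ is bounded and depends on the sign of $Y$, but not on $t$.

For $d=0$, we take $(c_1,c_2)=(q^{-1},1)$. For $d=2$, we take $c_2=0$ and $c_1=e^T(Q_5-Q_6)e$ with $e=(0,2^{-j-1},1)^T$. By Assumption 3, $c_1\asymp1$ and $c_2\ge0$ in both cases. For $Y\le-r$, both indicators vanish on $\mathcal G$.

By (∗), on $\mathcal G$ we have $\mathcal R=O(q^j2^{-j'}|Y|^d)+\sum_{i>j'}q^ig_i$. Use (11) for this last sum and on $\mathcal G^c$. For every $t\in I$, this gives
$$\mathbb E[\mathcal R^2\mid Y]^{1/2}\le C|Y|^d\big(q^j2^{-j'}+k^3q^{j'}+e^{-k^2/16}\big)\le C|Y|^dq^j2^{-c\sqrt k}.$$
The variable $\mathcal R$ has no explicit dependence on $t$. By (14) and (8), its contribution is at most $Cq^j2^{-c\sqrt k}h^\gamma$, which is negligible. The term $b_\pm|Y|^d$ is annihilated by $L_h$.

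*Step 4: the two indicators.* For $Y\le-r$ their contribution is negligible. For $Y\ge r$, freeze the modes of rounds $i<j$, which changes nothing on $\mathcal G$. Given $Y$, the frozen $y_j,y_j'$ are Gaussian with mean $\pm Y(t-t_*)$. The sign is the same for both and depends only on $t_*$. Their standard deviations $\sigma_1,\sigma_2$ lie in $[1,Cj]$ and do not depend on $Y$ or $t$.

By (15), up to sign and a negligible error, the contribution is
$$q^j\,\mathbb E\big[Y^d\big(c_1\chi(Yh/\sigma_1)+c_2\chi(Yh/\sigma_2)\big);Y\ge r\big].$$
Since $\sigma_1/h\ge r$, this is at least
$$q^jc_1\chi(1)\,\mathbb E[Y^d;Y\ge\sigma_1/h]\ge c\,q^j(h/j)^\gamma.$$
As $j\le k$, this dominates all negligible terms. ∎

### B.4 The upper bound on the exponent

Suppose that $F(t)-P(t)=O(|t-t_0|^s)$ with $s>0$. Fix $\eta>0$, and take $m>\deg P$ as in Lemma 3.

If $t_0$ is dyadic, take $t_*=t_0$ and let $k\to\infty$. Then $ch^\gamma\le|L_hF|\le Ch^s$, so $s\le\gamma$.

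Otherwise, let $\tau'=1$ or $1<\tau'<\tau(t_0)$. For infinitely many $j$ there is $t_*\in Z_j$ with $|t_0-t_*|\le2^{-\tau'j}$. For $\tau'=1$ this holds for all $j$. For $\tau'>1$, write the good dyadic approximations in lowest terms. With $k=(\tau'+\eta)j$, Lemma 3 gives
$$cj^{-\gamma}2^{-(\delta+(\tau'+\eta)\gamma)j}\le|L_hF|\le C2^{-s\tau'j}.\tag{17}$$
Thus $s\le\gamma+(\delta+\eta\gamma)/\tau'$. Letting $\eta\to0$ and $\tau'\to\tau(t_0)$ yields $s\le\gamma+\delta/\tau(t_0)$.

### B.5 The lower bound on the exponent

If $\tau(t_0)=\infty$, the bound follows from Proposition 1 and Lemma 2. Otherwise, choose $\tau(t_0)<\tau'<\tau''$ and a non-integer $s\in(\gamma,\gamma+\delta/\tau'')$. Then
$$D_i:=\operatorname{dist}(t_0,2^{-i}\mathbb Z)\ge c2^{-\tau'i}\qquad(i\ge0).$$
Write $F=\sum_{i,k\ge0}F_{ik}$, where $F_{ik}=q^i\mathbb E[g_i;\,2^k\le1+|Y|<2^{k+1}]$. By (11), (13) and the tail bound for $Y$,
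$$\|F_{ik}\|_{C^m[0,1]}\le C_m(i+1)^3q^i2^{k(m-\gamma)}\qquad(m=0,1,\dots).\tag{18}$$
Interpolation extends (18) to order $s$. Since $\tau''(s-\gamma)<\delta$, the terms with $k\le\tau''i$ sum to a $C^s$ function.

Now let $k>\tau''i$, and put $I_i=\{t:|t-t_0|\le D_i/2\}$. For $t\in I_i$, $l\le i$ and $Y$ in the range defining $F_{ik}$, inequality (10) gives
$$|\bar y_l|\ge c2^{k(1-\tau'/\tau'')}.$$
Since $i<k$, (11) and the moments of $W_i$ show that a sign error has probability $O(2^{-Lk})$ for every $L$. By (12), we can write $F_{ik}=p_{ik}+E_{ik}$. Here $p_{ik}$ is a polynomial of degree at most $d$ with coefficients $O((i+1)^3q^i2^{-k\gamma})$, and $E_{ik}=O(2^{-Lk})$ on $I_i$ for every $L$.

The interval $I_i$ has length at least $c2^{-k}$. Rescaling it to unit length and interpolating with (18) shows that $\|E_{ik}\|_{C^s(I_i)}=O(2^{-Lk})$ for every $L$. Let $T_{ik}$ be the Taylor polynomial of $E_{ik}$ at $t_0$ of degree $\lfloor s\rfloor$. Its coefficients are $O(2^{-Lk})$, and
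$$|E_{ik}-T_{ik}|\le C2^{-k}|t-t_0|^s\qquad\text{on }I_i.$$
On $[0,1]\setminus I_i$ we have $|t-t_0|\ge c2^{-\tau'i}$, so
$$|E_{ik}-T_{ik}|\le C(i+1)^3q^i2^{-k\gamma}\le C(i+1)^32^{(\tau's-\delta)i-k\gamma}|t-t_0|^s.$$
Both bounds are summable over all pairs with $k>\tau''i$, because $\tau's<\delta+\tau''\gamma$. The polynomials $p_{ik}+T_{ik}$ have bounded degree and summable coefficients, so their sum is a polynomial. Hence $\operatorname{ex}(F,t_0)\ge s$. Letting $s\to\gamma+\delta/\tau''$ and $\tau''\to\tau(t_0)$ completes the proof. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 4

**Proof of Corollary 1.** By (4), the exponent in $t$ is everywhere at most $\alpha-2+\delta<1$. So $\partial J/\partial t$ exists nowhere in $(0,1)\times\mathbb R^2$.

The function $t\mapsto J([\,t\ 0\ 0\,])$ is continuous, and by Lebesgue's differentiation theorem it is monotone on no subinterval of $(0,1)$. A continuous function with no local minimum in an interval is monotone on some subinterval. Thus the local minimizers are dense. If they gave finitely many values, continuity would make the function constant.

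By (9), $J$ depends on $t_2,t_3$ only through $\sigma^2$. Differentiating the density of $y_0$ in $\sigma^2$ produces the factor $(\zeta^2-1)/(2\sigma^2)$. So (11) gives $|\partial F_2/\partial\sigma^2|\le C\,\mathbb E(1+|Y|)^2$ for $\sigma^2\in[1,4]$, a bound independent of $R_3$. For larger $R_3$, the cost increases with $\sigma^2$ on this range. Local minimizers on the segment are then local minimizers in $\mathbb R^3$. ∎

**Proof of Proposition 4.** By Lemma 2 and compactness, (1) holds on $[0,1]^3$ for all small $\omega$.

Work in the space of functions with norm $\sup|f|/(1+\|x\|^2)$. The perturbed kernel is $\mathcal P_K+\omega\mathcal D_K$. Both $\mathcal D_K$ and $\mathcal Z_K=\sum_{k\ge0}(\mathcal P_K^k-\Pi_K)$ are bounded uniformly in $K$, the latter by Lemma 1. Since $(\mathrm{Id}-\mathcal P_K)\mathcal Z_K=\mathrm{Id}-\Pi_K$, the perturbed invariant law satisfies
$$\Pi_K^\omega=\Pi_K+\omega\,\Pi_K^\omega\mathcal D_K\mathcal Z_K.$$
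Iterating gives $J^\omega(K)=\sum_l\omega^lJ_l(K)$ for small $\omega$, with $|J_l(K)|\le C_0^{l+1}$ uniformly in $K$.

Put $\gamma=\alpha-2$, and choose $\eta>0$ and $s$ with $\delta+(1+\eta)\gamma<s<1$. Next choose $b\in(0,1)$ with $(4/\epsilon)^b<2^{1-s}$. Finally choose a small $\omega_0$ with $(C_0\omega_0)^b\le1/2$. None of these choices depends on $K$.

Fix $K$, with first entry $t_0$. Let $f_j(\omega)=L_hJ^\omega$, where $L_h$ is the functional in (17) with $\tau'=1$ and $m\ge3$. By (9) and the left inequality in (17),
$$|f_j(0)|\ge2^{-sj}\qquad\text{for all large }j.\tag{19}$$

If $J^\omega$ is differentiable at $K$, then $f_j(\omega)=O(2^{-j})$. Suppose this happens on a subset of $[0,\omega_0]$ of measure greater than $\epsilon\omega_0$. By continuity of measure, there are a set $E$ of measure at least $\epsilon\omega_0$ and constants $C,j_0$ such that $|f_j|\le C2^{-j}$ on $E$ for $j\ge j_0$.

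The Taylor polynomial of $f_j$ at 0 of degree $\lfloor bj\rfloor$ approximates it on $[0,\omega_0]$ within $C(C_0\omega_0)^{bj}\le C2^{-j}$. The Remez inequality states that a polynomial $P$ of degree at most $l$ satisfies
$$\sup_{[0,\omega_0]}|P|\le(4\omega_0/|E|)^l\sup_E|P|.$$
It yields $|f_j(0)|\le C(4/\epsilon)^{bj}2^{-j}$, which contradicts (19).

So, for each $K$, the set of $\omega$ giving differentiability has measure at most $\epsilon\omega_0$. The set of such pairs $(\omega,K)$ is Borel, because $J^\omega(K)$ is jointly continuous. Fubini's theorem completes the proof. ∎

## Appendix D. Proof of Proposition 5

Outside mode 3, the solution of (5) is $u=0$. In mode 3, eliminate $\rho_k$. Since $\Psi_4$ is diagonal, the part of the objective that depends on $u$ is
$$\big(R_3+(\Psi_4)_{11}\big)u^2+\beta\max\big(0,u+\Phi^{-1}(\xi)\big).$$
This function is strictly convex and independent of the state. Let $u^\circ$ be its minimizer. The applied input is $\psi(Kx)$, where $\psi(r)$ is the projection of $u^\circ$ onto $[r-U,r+U]$. The function $\psi$ is 1-Lipschitz, satisfies $|\psi(r)-r|\le U$, and equals $r-U\operatorname{sign}r$ for $|r|\ge U+|u^\circ|$.

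The reduction in B.1 holds with two changes. The input term in (9) becomes $R_3\mathbb E\psi(Kx)^2$, which is Lipschitz in $t$ because $\mathbb EY^2<\infty$. The loop starts from
$$y_0=\psi\big(tY+\sqrt{\sigma^2-1}\,\zeta'\big)+\zeta,$$
where $\zeta'$ is another independent standard normal variable, which we include in $W_i$.

Put $\gamma=\alpha-2<1$. We check that Lemma 3 still holds with $d=2$ and $m=1$.

- Estimate (11) is unchanged, because the offset is bounded.
- Given $Y$ and $\zeta'$, the variable $y_0$ is Gaussian with unit variance, and its mean is $|Y|$-Lipschitz in $t$. So $\mathbb E[g\mid Y]$ is locally Lipschitz and (13) holds almost everywhere for $m=1$. This gives (14).
- On $\mathcal G\cap\{|Y|\ge r\}$ we have $|tY|\ge k^3/2$ for $t\in I$. For large $k$, the offset therefore equals $-U\operatorname{sign}Y$. Freeze it at this value together with the modes. The frozen loop is again Gaussian, and its mean is shifted by a bounded vector independent of $t$.

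Steps 1–3 thus apply as before. In Step 4, $\chi(Yh/\sigma_1)$ is replaced by
$$\Phi(b+Yh/\sigma_1)-\Phi(b-Yh/\sigma_1)$$
for some $|b|\le U$. This is positive, and it is bounded below by a positive constant when $Yh\ge\sigma_1$. Hence Lemma 3 holds for every $\eta>\delta/(1-\gamma)$.

If $J_{\rm RHC}$ were differentiable at a gain with first entry $t_0\in(0,1)$, then $F(t)-F(t_0)=O(|t-t_0|)$. Inequality (17) with $\tau'=s=1$ would give $1\le\delta+(1+\eta)\gamma$. Letting $\eta\downarrow\delta/(1-\gamma)$ gives $(1-\gamma)^2\le\delta$, contrary to the hypothesis. ∎
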